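# Factorization and random variate generation for Laguerre-type exponentially tilted α-stable distributions of real degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** Favaro, Nipoti and Teh proved that a Laguerre-type exponentially tilted α-stable random variable of integer degree is the sum of an exponentially tilted α-stable variable and an independent compound gamma variable. We let the degree ν be real, and prove that the exponentially tilted law remains a convolution factor if and only if ν ≥ 0. We identify the other factor, and extend the factorization to all nonzero generalized gamma convolutions for which the tilt is integrable. For ν ≥ 0 we then construct an exact generator for the whole four-parameter class. It uses O(log(2+ν)) real operations for set-up and O(1) expected operations per variate, with absolute constants. Some dependence on the degree is unavoidable: in a real-number model with elementary functions but no unrestricted integer part, no exact generator has bounded expected total cost, even for the Erlang tilted distributions with α = 1/5.

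**AMS subject classifications:** 62E15, 65C10, 60E07.
**Keywords and phrases:** Exact random variate generation, Bernstein function, gamma tilted α-stable distribution, generalized gamma convolution, Laguerre function, rejection sampling.

## 1. Introduction

For $\alpha\in(0,1)$, a positive random variable $S_\alpha$ is called α-stable if $\mathbb E[e^{-\lambda S_\alpha}]=e^{-\lambda^\alpha}$ for $\lambda\ge0$. We write $f_\alpha$ for its density. Kanter [12] expressed $S_\alpha$ as an elementary function of a uniform and an exponential variable. For $\beta>0$, the exponentially tilted variable $S_{\alpha,\beta}$ has density $e^{\beta^\alpha-\beta x}f_\alpha(x)$. Devroye [5] gave a generator for it whose expected cost is bounded uniformly in α and β. See Hofert [10] and Qu et al. [16] for other generators.

Favaro et al. [9] tilted this density further by the generalized Laguerre polynomial $L_n^{(\gamma-n)}(\beta x)$, with $n\in\mathbb N_0$ and $\gamma\le0$. Let $G_{a,b}$ denote a gamma variable with shape $a$ and rate $b$, with $G_{0,b}=0$. Their main result is that the tilted variable satisfies

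$$S_{\alpha,\beta,n,\gamma}\overset{d}{=}S_{\alpha,\beta}+G_{X-\alpha Y,\beta},\tag{1}$$

with independent summands and an explicit discrete vector $(X,Y)$. This yields an exact generator with a set-up of order $n^2$.

The case $\gamma=0$ is the Erlang tilted distribution. It is the integer case of the gamma tilted distribution of Barndorff-Nielsen and Shephard [1], whose density is proportional to $x^\nu e^{-\beta x}f_\alpha(x)$. For noninteger ν, rejection samplers for the gamma tilted distribution are given in [9] and [16], but (1) does not apply.

There is earlier work on the structure behind (1). Pakes et al. [14] study when length biasing amounts to adding an independent variable. For order one this characterizes infinite divisibility, and they discuss some extensions to other orders. James [11] gives (1) for $\gamma=0$ a species sampling interpretation, and links different real powers by randomizing β.

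In this paper the degree is any real number. For $\nu\in\mathbb R$ and $\gamma\le0$ put

$$h_{\nu,\gamma}(x)=\mathbb E[(x+G_{-\gamma,1})^\nu],\qquad x>0,$$

which is Tricomi's function $U(-\nu,1+\gamma-\nu,x)$. Let $S_{\alpha,\beta,\nu,\gamma}$ have density

$$f_{\alpha,\beta,\nu,\gamma}(x)\propto h_{\nu,\gamma}(\beta x)\,e^{-\beta x}f_\alpha(x).\tag{2}$$

The binomial theorem gives $h_{n,\gamma}=(-1)^nn!\,L_n^{(\gamma-n)}$, and $h_{\nu,0}(x)=x^\nu$. Thus (2) contains both the class of [9] and the gamma tilted class.

Section 2 extends (1) to every $\nu\ge0$ and shows that this range is sharp. The argument applies to generalized gamma convolutions, although the conclusion fails for some infinitely divisible laws. Section 3 gives an exact generator for all $\nu\ge0$ and $\gamma\le0$, with logarithmic rather than quadratic set-up and uniformly bounded expected cost per variate. It ends with a proof that, in the model of computation specified there, the expected total cost cannot be bounded. In that model, therefore, Devroye's result for $S_{\alpha,\beta}$ does not extend to the gamma tilted class.

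## 2. Main result

We first recall the generalized factorial coefficients $\mathscr C(x,y)=\mathscr C(x,y;\alpha,0)$. They vanish unless $0\le y\le x$, and are determined by $\mathscr C(0,0)=1$ and

$$\mathscr C(x+1,y)=\alpha\,\mathscr C(x,y-1)+(x-\alpha y)\,\mathscr C(x,y).\tag{3}$$

A Bernstein function is a nonnegative function on $(0,\infty)$ with completely monotone derivative. This class is closed under positive linear combinations, composition and pointwise limits. A completely monotone function of a positive Bernstein function is completely monotone. See Chapter 3 of Schilling et al. [17].

Write $c=-\gamma$, and let $\Phi(\lambda)=\beta^\alpha\{(1+\lambda)^\alpha-1\}$ be the Laplace exponent of $\beta S_{\alpha,\beta}$. For $g\ge0$ and $\delta\in(0,1)$ define $\Phi_g(\lambda)=\Phi(\lambda)+g\lambda$ and

$$\rho_g(\lambda)=\frac1{\Gamma(1-\delta)}\int_0^\infty\left\{\Phi_g^{-1}(\Phi_g(\lambda)+t)-\lambda\right\}^{-\delta}e^{-t}\,dt.\tag{4}$$

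For $\delta=0$ put $\rho_g=1$.

**Proposition 1.** *Let $\alpha\in(0,1)$, $\beta>0$, $\gamma\le0$ and $\nu\in\mathbb R$. Then $S_{\alpha,\beta,\nu,\gamma}$ is distributed as the sum of $S_{\alpha,\beta}$ and an independent random variable if and only if $\nu\ge0$.*

*If $\nu=n+\delta$, with $n\in\mathbb N_0$ and $\delta\in[0,1)$, then $\rho_g$ is the Laplace transform of a positive measure $r_g$ on $[0,\infty)$, and*

$$S_{\alpha,\beta,\nu,\gamma}\overset d=S_{\alpha,\beta}+G_{X-\alpha Y,\beta}+V/\beta,\tag{5}$$

*where, for integers $0\le y\le x\le n$,*

$$\mathbb P[X=x,Y=y,V\in dv]=\frac{\binom nx\beta^{\alpha y}\,\mathscr C(x,y)\;\mathbb E\big[(v+G_{c,1})^{n-x}\,r_{G_{c,1}}(dv)\big]}{\mathbb E[h_{\nu,\gamma}(\beta S_{\alpha,\beta})]}.\tag{6}$$

*The gamma variable in (5) is drawn conditionally on $(X,Y,V)$, and $S_{\alpha,\beta}$ is independent of all the other variables on the right.*

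*Proof.* Let $Z=\beta S_{\alpha,\beta}$, with law $P$. Up to and including (8) we use only that $B=1/\Phi'$ is a positive Bernstein function. In the present case $B(\lambda)=(1+\lambda)^{1-\alpha}/(\alpha\beta^\alpha)$.

The function $B_g=1/\Phi_g'=B/(1+gB)$ is Bernstein, since $x\mapsto x/(1+gx)$ is. Being concave, it grows at most linearly, so $\Phi_g$ is an increasing bijection of $[0,\infty)$. The function $u_t(\lambda)=\Phi_g^{-1}(\Phi_g(\lambda)+t)$ solves

$$\partial_tu_t=B_g(u_t),\qquad u_0=\lambda.$$

For fixed $\lambda>0$, $B_g$ is Lipschitz on $[\lambda,\infty)$, so Euler's scheme converges. That is, $u_t$ is the pointwise limit of the $k$-fold composition of $\lambda\mapsto\lambda+(t/k)B_g(\lambda)$. Hence $u_t$ is Bernstein, a fact familiar from continuous-state branching processes. It follows that the increment

$$u_t(\lambda)-\lambda=\int_0^tB_g(u_s(\lambda))\,ds$$

is also a positive Bernstein function of λ. The integrand in (4) is therefore completely monotone in λ.

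For $\delta\in(0,1)$ we have $x^\delta=\Gamma(1-\delta)^{-1}\int_0^\infty v^{-\delta}xe^{-vx}dv$. Consequently,

$$\mathbb E[(Z+g)^\delta e^{-\lambda(Z+g)}]=\frac1{\Gamma(1-\delta)}\int_0^\infty v^{-\delta}\,\Phi_g'(\lambda+v)\,e^{-\Phi_g(\lambda+v)}dv=e^{-\Phi_g(\lambda)}\rho_g(\lambda),$$

by the substitution $v=u_t(\lambda)-\lambda$. For the stable exponent and $g=0$, this substitution appears in Proposition 3.2 of James [11]. Thus $\rho_g$ is finite and completely monotone, and Bernstein's theorem provides $r_g$. Cancelling $e^{-\lambda g}$, we obtain

$$(z+g)^\delta P(dz)=(P*r_g)(dz).\tag{7}$$

This is trivial for $\delta=0$. The calculation also shows that $\rho_g(\lambda)$ is continuous in $g$. Hence $g\mapsto r_g$ is vaguely continuous, and so measurable.

Since $\Phi'=1/B$ is completely monotone, the operator $\Phi'-d/d\lambda$ preserves complete monotonicity. For $x\in\mathbb N_0$, the function

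$$e^{\Phi}(-d/d\lambda)^xe^{-\Phi}=(\Phi'-d/d\lambda)^x1$$

is therefore the Laplace transform of a positive measure $Q_x$, and $z^xP(dz)=(P*Q_x)(dz)$. By (7), for every Borel function $F\ge0$,

$$\begin{aligned}\mathbb E[(Z+g)^\nu F(Z)]&=\int\mathbb E[(Z+v+g)^nF(Z+v)]\,r_g(dv)\\&=\sum_{x=0}^n\binom nx\iint(v+g)^{n-x}\,\mathbb E[F(Z+s+v)]\,Q_x(ds)\,r_g(dv).\end{aligned}\tag{8}$$

For our Φ, induction and (3) give

$$(\Phi'-d/d\lambda)^x1=\sum_{y=0}^x\mathscr C(x,y)\,\beta^{\alpha y}(1+\lambda)^{-(x-\alpha y)}.$$

So $Q_x$ is the combination of the laws of $G_{x-\alpha y,1}$ with weights $\mathscr C(x,y)\beta^{\alpha y}$. Integrate (8) against the law of $G_{c,1}$, normalize, and divide the variables by β. This proves (5) and (6).

Finally, let $\nu<0$. The density (2) is well defined because $S_\alpha$ has all negative moments. Suppose that $S_{\alpha,\beta,\nu,\gamma}\overset d=S_{\alpha,\beta}+R$ with $R$ independent. The support of $S_{\alpha,\beta}$ contains 0, so $R\ge0$ and $\mathbb E[S_{\alpha,\beta,\nu,\gamma}]\ge\mathbb E[S_{\alpha,\beta}]$. But $h_{\nu,\gamma}$ is strictly decreasing, so tilting by it strictly lowers the mean. This is a contradiction. □

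When $\delta=0$ we have $V=0$ and $\mathbb E[G_{c,1}^{n-x}]=(-1)^{n-x}(n-x)!\binom{\gamma}{n-x}$. Then (5) and (6) reduce to Proposition 1 of [9]. The factorization also extends well beyond stable laws.

**Proposition 2.** *Let $Z>0$ have law $P$ and Laplace transform $e^{-\Phi}$, where $1/\Phi'$ is a Bernstein function. This condition holds for every generalized gamma convolution other than the point mass at 0. Let $h(z)=\mathbb E[(z+W)^\nu]$, with $\nu\ge0$ and $W$ a nonnegative random variable, and assume $\mathbb E[h(Z)]<\infty$. Then $h(z)P(dz)/\mathbb E[h(Z)]$ is the law of $Z+R$, for some $R\ge0$ independent of $Z$.*

*Proof.* Integrate (8) against the law of $W$. For a nonzero generalized gamma convolution, $\Phi'$ is a nonzero Stieltjes function, so its reciprocal is a Bernstein function [17, Chapter 7]. □

Infinite divisibility suffices for integer degrees, but not for fractional ones. If $Z$ is Poisson with mean 1 and $0<\delta<1$, then

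$$\mathbb E[Z^\delta s^Z]/\mathbb E[s^Z]=s+(2^{\delta-1}-1)s^2+\cdots$$

has a negative coefficient.

## 3. Exact sampling from $S_{\alpha,\beta,\nu,\gamma}$

We count operations in the following real-number model. A program is finite and may contain real constants. Each of these steps has unit cost:

- an arithmetic operation or a comparison;
- an evaluation of exp, log or arctan, or of sin or cos on $[-2\pi,2\pi]$;
- a uniform draw on $(0,1)$;
- appending an entry to a table, or reading entry number $\lfloor x\rfloor$ of a table already written.

There is no other integer part operation. The generator for $S_{\alpha,\beta}$ in [5] and the uniformly fast gamma generators in [4, Section IX.3] run in this model with bounded expected cost.

**Proposition 3.** *There is an exact generator for $S_{\alpha,\beta,\nu,\gamma}$, valid for all $\alpha\in(0,1)$, $\beta>0$, $\nu\ge0$ and $\gamma\le0$, that uses at most $C\log(2+\nu)$ operations for set-up and then at most $C$ expected operations per independent variate. The constant $C$ is absolute.*

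The generator works directly with (2), and so avoids the coefficients in (6). Its constants are not optimized, and we make no claim about its practical speed. Section 3.1 prepares the proof, which is given in Section 3.2.

### 3.1. Envelopes

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to absolute constants. An *envelope* of $F\ge0$ is a function $F^*\ge F$ with $\int F^*\lesssim\int F$, such that $\int F^*$, a value of $F^*$, and a variate with density proportional to $F^*$ can each be obtained in $O(1)$ operations. Our envelopes consist of powers and exponentials after explicit changes of variable, and are sampled by inversion.

Let $f$ be the density of $\beta S_\alpha$ and let $q(t)=t^\nu e^{-t}$. The variable $T=\beta S_{\alpha,\beta,\nu,\gamma}$ has density proportional to $fw$, where $w=q$ if $c=0$, and otherwise

$$w(t)=\int_0^\infty q(t+g)\,cg^{c-1}dg=\Gamma(c+1)\,e^{-t}h_{\nu,\gamma}(t).\tag{9}$$

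Since $0\le h_{\nu,\gamma}'(t)/h_{\nu,\gamma}(t)\le\nu/t$, we have

$$-1\le(\log w)'(t)\le-1+\nu/t.\tag{10}$$

Put $\kappa=1-\alpha$, $\theta=\kappa/\alpha$, $\mu=\alpha\beta^\alpha$ and $t_0=\alpha\beta\kappa^\theta$. We use the variables

$$z=(t_0/t)^{1/\theta}=\theta t(\mu/t)^{1/\kappa},\qquad\ell=-\log z.\tag{11}$$

Kanter's identity reads $\beta S_\alpha\overset d=t_0(A(U)/E)^\theta$, with $U$ uniform on $(0,1)$ and $E$ an independent standard exponential variable. Here, with $\operatorname{sinc}x=\sin(x)/x$,

$$A(x)=\left(\frac{\operatorname{sinc}(\alpha\pi x)^\alpha\operatorname{sinc}(\kappa\pi x)^\kappa}{\operatorname{sinc}(\pi x)}\right)^{1/\kappa}.$$

Therefore

$$f(t)=\frac{\varphi(\ell)}{\theta t},\qquad\varphi(\ell)=\int_0^1zA(x)e^{-zA(x)}dx.\tag{12}$$

**Lemma 1.** *For every $t>0$, the integrand in (12) has an envelope. Moreover $\varphi\asymp\bar\varphi$, where, with $\Lambda(\ell)=\min(1+\ell,1/\kappa)$,*

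$$\bar\varphi(\ell)=\begin{cases}ze^{-z}(1+\alpha z)^{-1/2},&\ell\le0,\\ e^{-\kappa\ell}\Lambda(\ell)^{-2},&\ell>0.\end{cases}$$

*Proof.* We need two facts about $A$, versions of which appear in Chi [3, Propositions 2.1 and 2.2]. The product formula for the sine gives

$$\log A(x)=\sum_{j\ge1}\frac{\zeta(2j)}{j}\,\frac{1-\alpha^{2j+1}-\kappa^{2j+1}}{\kappa}\,x^{2j}.$$

The second fraction equals $3\alpha$ for $j=1$, and always lies in $[0,2(2j+1)\alpha]$. Hence $A(x)\ge1+2\alpha x^2$, and $\log A(x)\lesssim\alpha x^2$ for $x\le1/2$.

Next write $\operatorname{sinc}(\pi x)=(1-x)e^{r(x)}$, with $r\in C^1[0,1]$. Since $\alpha r(\alpha x)+\kappa r(\kappa x)-r(x)=O(\kappa)$, the substitution $v=x/(1-x)$ gives

$$A\asymp(1+\kappa v)^{\alpha/\kappa}(1+\alpha v),\qquad dx=(1+v)^{-2}dv.\tag{13}$$

*Case $z\ge1$.* Put $\sigma=(1+\alpha z)^{-1/2}$. From $A\le2e^{z(A-1)/2}$ we get

$$zAe^{-zA}\le2ze^{-z}e^{-\alpha zx^2}\lesssim ze^{-z}e^{-x/\sigma}.$$

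For $x\le\sigma/2$ we have $z(A-1)\lesssim1$, so the integrand is $\gtrsim ze^{-z}$ there. Both assertions follow.

*Case $z<1$, $\alpha\le1/2$.* Here $\alpha^{\alpha/\kappa}\asymp1$. Treating $v\le1/\alpha$ and $v>1/\alpha$ separately in (13), we find $A\asymp1+\alpha(1+v)^{1/\kappa}$. Let $v_0=z^{-\kappa}/\alpha$. On $[0,v_0]$ we have $zA\lesssim1$, so the integrand in the variable $v$ is comparable to

$$z(1+v)^{-2}+z\alpha(1+v)^{\alpha/\kappa-1}.$$

Its integral over this interval is $\asymp z(1+v_0)^{\alpha/\kappa}\asymp z^\kappa$. Beyond $v_0$ use the majorant $(1+v)^{-2}$, whose mass is at most $z^\kappa$. As $\Lambda\asymp1$, this settles the case.

*Case $z<1$, $\alpha>1/2$.* Substitute $y=\kappa^{-1}\log(1+\kappa v)$. Then

$$\frac{1+v}{1+\kappa v}=e^{-\kappa y}+\frac{1-e^{-\kappa y}}\kappa\asymp\Lambda(y),$$

and (13) becomes $A\asymp e^y\Lambda(y)$ and $dx\asymp e^{-\kappa y}\Lambda(y)^{-2}dy$.

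Let $y_0=\ell-\log\Lambda(\ell)\ge0$ and $\Delta=y-y_0$. We have $\Lambda(y_0)\asymp\Lambda(\ell)$ and $e^{-\kappa y_0}\asymp e^{-\kappa\ell}$, so $zA\asymp e^\Delta\Lambda(y)/\Lambda(y_0)$. The ratio $\Lambda(y)/\Lambda(y_0)$ lies between $(1+|\Delta|)^{-1}$ and $1+|\Delta|$. Now use $ae^{-a}\lesssim\min(a,1/a)$ and $\kappa<1/2$. The integrand in the variable $y$ is

$$\lesssim\bar\varphi(\ell)(1+|\Delta|)^3e^{-|\Delta|/2}\lesssim\bar\varphi(\ell)e^{-|\Delta|/4},$$

and it is $\gtrsim\bar\varphi(\ell)$ for $0\le\Delta\le1$. □

We turn to $w$. Put

$$s=1+\sqrt\nu,\qquad d=|t-\nu|+s,\qquad\tau=t/d,\qquad M=c\,\Gamma(\nu+1)\,d^{c-1}.$$

The algorithm needs $\Gamma(\nu+1)$ only up to a constant factor, so Stirling's formula suffices.

**Lemma 2.** *If $c>0$, the integrand in (9) has an envelope for every $t>0$. In particular, a function comparable to $w$ can be evaluated in $O(1)$ operations. Moreover:*

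*(i) on $(0,1)$, $w$ is comparable to a sum of at most two terms $b_it^{e_i}$, with $b_i,e_i\ge0$ computable in $O(1)$ operations;*

*(ii) if $c\ge1$, then $w$ is log-concave;*

*(iii) if $0\le c<1$ and $t\ge1$, then $w(t)\asymp q(t)\tau^c+M\,\mathbf 1\{t<\nu+s\}$.*

*Proof.* The case $c=0$ is immediate.

*Case $c\ge1$.* The integrand is jointly log-concave in $(t,g)$, so (ii) follows from Prékopa's theorem [15]. The function $w(t)=\int_t^\infty q(x)c(x-t)^{c-1}dx$ is nonincreasing. With (10) this gives $w\asymp w(1)$ on $(0,1)$, which is (i).

For the envelope, put $\psi(g)=\nu\log(t+g)+(c-1)\log g-g$ and $\chi(g)=\psi(g)+\log g$. Let $m$ be the positive root of $\nu/(t+m)+c/m=1$, found by solving a quadratic equation. Let $\sigma^{-2}=\nu/(t+m)^2+c/m^2$, so that $\sigma\le m$. Since $\psi'(m)=-1/m$ and $-\psi''\le\sigma^{-2}$ on $[m,\infty)$,

$$\psi\ge\psi(m)-3/2\quad\text{on }[m,m+\sigma].$$

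Also $\chi'(m)=0$, with $-\chi''\ge\sigma^{-2}$ on $(0,m]$ and $-\chi''\ge\sigma^{-2}/4$ on $[m,2m]$. Hence

$$\psi(g)-\psi(m)\le\begin{cases}-(g-m-\sigma)/(4\sigma),&g\ge m,\\ \log2-(m-g)^2/(2\sigma^2),&m/2\le g\le m,\\ 2\log2-(m-g)/(4\sigma),&g<m/2.\end{cases}$$

The third bound follows from the second at $g=m/2$ and the concavity of ψ. A constant multiple of $e^{\psi(m)-|g-m|/(4\sigma)}$ is thus an envelope of $e^\psi$.

*Case $0<c<1$.* For $g\lesssim\tau$,

$$|\log q(t+g)-\log q(t)|\le\frac{g|\nu-t|}{t}+\frac{\nu g^2}{2t^2}\lesssim1.\tag{14}$$

So on $(0,4\tau]$ the integrand is comparable to $q(t)cg^{c-1}$ and has mass $\asymp q(t)\tau^c$.

If $t\ge\nu+s$, then $(\log q)'\le-1/(2\tau)$ on $[t,\infty)$. For $g>4\tau$ we can use the majorant $q(t)\tau^{c-1}e^{-g/(2\tau)}$, of mass at most $2q(t)\tau^c$. This gives the envelope and (iii).

Now let $t<\nu+s$. The probability that $G_{\nu+1,1}\in[\nu+s,\nu+2s]$ is $\gtrsim1$, by continuity in ν and the central limit theorem. When $t+g$ lies in this interval, $0<g\le2d$. Hence $w(t)\gtrsim M$. For $g>d/4$ the integrand is at most $4cd^{c-1}q(t+g)$, and the case $c=1$ supplies a majorant of mass $\lesssim M$. It remains to cover $(0,d/4]$, and there are three possibilities.

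(a) Suppose $t<1$ and $\nu<25$. Then $d\asymp1$, and $q(t+g)\asymp t^\nu+g^\nu$ on $(0,d/4]$. The integrand there is comparable to a sum of two powers of $g$, and $w(t)\asymp t^\nu+c/(\nu+c)$.

(b) Suppose that (a) does not apply and $\nu-t\ge4s$. Then $d\ge5$ and $\nu-t\ge4d/5$. On $[4\tau,d/4]$, if this interval is nonempty, the logarithmic derivative of the integrand is at least

$$\frac{d}{2(t+g)}-\frac1g\ge0.$$

Bound the integrand there by its value at $d/4$. This constant majorant has mass $\lesssim M$, because $q$ increases on $(0,t+d/2]$ and so $(d/4)\,q(t+d/4)\le\Gamma(\nu+1)$.

(c) Otherwise $|t-\nu|<4s$. We also have $t\ge1$, since $t<1$ and $\nu\ge25$ imply $\nu-t\ge4s$. Thus $t\ge\max(1,\nu-4s)\gtrsim s^2$ and $d\asymp s$. It follows that $d\lesssim\tau$, and (14) covers all of $(0,d/4]$.

In (b) and (c) we obtain $w\asymp q\tau^c+M$, which completes (iii). Assertion (i) follows from (a) when $\nu<25$. When $\nu\ge25$ it follows from (b), because $d\asymp\nu$ on $(0,1)$. □

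Call $(0,t_0]$, $(t_0,et_0]$ and $(et_0,\infty)$ zones I, II and III. In zone II we have $\bar\varphi\asymp(1+\ell)^{-2}$, and in zone III we have $\bar\varphi=\kappa^2(t_0/t)^\alpha$.

**Lemma 3.** *The restriction of $f$ to any bounded interval within one zone has an envelope. In zones I and III the same holds for $t^bf(t)$, uniformly in $b\ge0$.*

*Proof.* In zones II and III the function is comparable to a power in the variable $1+\ell$ or $t$, respectively. In zone I the measure is comparable to a known multiple of

$$z^{-r}e^{-z}(1+\alpha z)^{-1/2}dz,\qquad r=\theta b,$$

on an interval with left endpoint $z_1\ge1$. All three factors are nonincreasing.

If $r\le2z_1$, keep $e^{-z}$ and freeze the other factors at $z_1$. This majorant is accurate to a constant factor on $[z_1,z_1+1]$, which carries at least a fraction $1-1/e$ of its mass. If $r>2z_1$, keep $z^{-r}$ instead. This majorant is accurate on $[z_1,z_1(1+1/r)]$, which carries at least a fraction $1-(1+1/r)^{1-r}\ge1/3$ of its mass. □

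The last lemma combines the three-point search of Belloni et al. [2] with the classical use of geometric grids for monotone densities; see [4].

**Lemma 4.** *Let $I$ be a compact interval, let $\eta>0$, and let $u,D,\omega$ be positive functions on $I$. Suppose that $u$ is continuous and log-concave, ω is 1-Lipschitz, and $D(t')\asymp D(t)$ whenever $|t'-t|\le\omega(t)/2$. Suppose also that ω, $D$ and some $\bar u\asymp u$ can be evaluated in $O(1)$ operations. Then*

$$O\Big(\log(2+|I|/\eta)+\int_Idt/\omega(t)\Big)$$

*operations suffice to construct an interval $I_0\subset I$ of length at most $2\eta$, and a step function of mass $\lesssim\int_IuD$ that dominates $uD$ on $I\setminus I_0$.*

*Proof.* Let $|\log\bar u-\log u|\le b$. Starting from $J=I$, evaluate $\log\bar u$ at the three quartiles of $J$. If two values differ by more than $2b$, concavity lets us discard the first or last quarter of $J$ without losing a maximizer of $u$. Stop when there is no such pair or when $|J|\le\eta$. Let $m$ be the final midpoint.

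If there is no such pair, the three true values differ by at most $4b$, and concavity gives $\max\log u\le\log u(m)+8b$. Otherwise a maximizer lies within $\eta/2$ of $m$. In both cases unimodality gives

$$u(t)\lesssim u(t')\quad\text{if $t'$ lies between $m$ and $t$ and }|t'-m|\ge\eta/2.\tag{15}$$

Put $\omega_1(t)=\min(\omega(t),|t-m|)$. Define $x_0=m+\eta/2$ and $x_{j+1}=x_j+\omega_1(x_j)/2$, stopping on leaving $I$. Each full cell contributes at least $1/3$ to $\int dt/\omega_1$, so the number of cells has the stated order.

For $j\ge1$, (15) gives $uD\lesssim\bar u(x_j)D(x_j)$ on $[x_j,x_{j+1}]\cap I$, and $uD\gtrsim\bar u(x_j)D(x_j)$ on $[x_{j-1},x_j]$. The latter cell is at least $2/3$ as long as the former. Steps of height proportional to $\bar u(x_j)D(x_j)$ therefore dominate $uD$ to the right of $x_1$, with total mass $\lesssim\int_IuD$. Repeat the construction to the left of $m$, and take $I_0=I\cap[m-\eta,m+\eta]$. □

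### 3.2. The generator

*Proof of Proposition 3.* We generate $T$ and return $T/\beta$. Put $N=(\nu+2)^2$.

*Case $\mu\ge N$.* Let $Z=\beta S_{\alpha,\beta}$ and $W=Z+G_{c,1}$, with independent summands. The law of $T$ is that of $Z$ after biasing by $W^\nu$. The variable $W$ has mean $m=\mu+c$, and its $j$-th cumulant is at most $m(j-1)!$.

Put $\varepsilon=\nu/m\le1/8$. Draw independently $Z'=\beta S_{\alpha,(1-\varepsilon)\beta}$ and $G_{c,1-\varepsilon}$, and call their sum $W'$. This corresponds to biasing by $e^{\varepsilon W}$. Accept $Z'$ with probability

$$(W'/m)^\nu e^{-\varepsilon(W'-m)}\le1.$$

The accepted value has the law of $T$, and the acceptance rate is $\mathbb E[(W/m)^\nu]/\mathbb E[e^{\varepsilon(W-m)}]$. By the cumulant bound, the denominator is at most $e^{m\varepsilon^2}\le e$. For $\nu\ge1$ the numerator is at least 1 by Jensen's inequality. For $\nu<1$ it is at least

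$$\mathbb E[\min(W/m,1)]=1-\tfrac12\mathbb E|W/m-1|\ge1-\frac1{2\sqrt m}\ge\frac34.$$

The expected cost is therefore bounded.

*Case $\mu<N$.* Put $R=20N$ and $\bar f=\bar\varphi/(\theta t)$. We build a majorant $H$ of $fw$ with $\int H\lesssim\int fw$.

First let $t\ge R$. By (11), $d\ell/dt=1/(\theta t)=e^\ell(\mu/t)^{1/\kappa}$. In the three zones, $|d\log\bar\varphi/d\ell|$ is at most $z$, 3 and κ, respectively. Since $\ell\le1/\kappa$ in zone II, $|d\log\bar\varphi/dt|$ is at most $\mu/t$, $3e\mu/t$ and $\alpha/t$, respectively. With (10) this yields

$$|(\log(\bar fw))'(t)+1|\le(9\mu+2+\nu)/t\le1/2,$$

apart from a bounded jump of $\log\bar f$ at $t_0$. A constant multiple of $\bar f(R)w(R)e^{-(t-R)/2}$, with $w(R)$ approximated by Lemma 2, is thus an envelope on $[R,\infty)$.

Call an interval $[t_1,t_2]\subset(0,R]$ *short* if $t_2\le t_1(1+2/R)$. By (10), $w$ varies by a bounded factor on a short interval. Hence, by Lemma 3, $fw$ has an envelope on every short interval within one zone.

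Cut $(0,R]$ at those of the points $1$, $t_0$, $t_0(1+1/R)$, $et_0$ and $\nu+s$ that lie inside it. This gives at most six intervals. An interval inside $[t_0,t_0(1+1/R)]$ is short. An interval inside $(0,1]$ and within zone I or III is covered by Lemmas 2(i) and 3.

Any other interval $I=[t_1,t_2]$ lies in $[1,R]$ or in $[t_0(1+1/R),et_0]$, so $t_2\le Rt_1$. On such an interval let

$$\omega(t)=\min(t,d)\ \text{ in zones I and III},\qquad\omega(t)=\min(t,d,t-t_0)\ \text{ in zone II}.$$

Then $\int_Idt/\omega\lesssim\log R$. We check that $fw$ is comparable on $I$ to a sum of at most two products $uD$ as in Lemma 4.

- In zone I, $\bar\varphi$ is log-concave in $t$. Indeed, $\log z-z-\frac12\log(1+\alpha z)$ is concave and decreasing for $z\ge1$, and $z$ is convex in $t$. We put $\bar\varphi$ into $u$ and $1/(\theta t)$ into $D$.
- In zones II and III we put all of $\bar f$ into $D$. In zone II this is allowed because $\ell\asymp(t-t_0)/(\theta t_0)$.
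- By Lemma 2, $w$ is comparable to a sum of at most two terms. Each is a log-concave function, which goes into $u$, times $1$, $\tau^c$ or $d^{c-1}$, which goes into $D$.

Apply Lemma 4 to each product with $\eta=t_1/R$. Since $|I|/\eta\le R^2$, this costs $O(\log R)$ operations. The exceptional intervals $I_0$ are short, so $fw$ has an envelope on their union. On the rest of $I$, add the step functions on the common refinement of their grids.

We have now built $H$ from $O(\log R)$ pieces with disjoint supports and known masses. The alias method [4, Section III.4] selects a piece in $O(1)$ operations after a set-up linear in the number of pieces. So we can draw $t$ with density proportional to $H$, and evaluate $H(t)$, in $O(1)$ operations.

Given $t$, let $f^*(t)\asymp f(t)$ be the mass of the envelope in Lemma 1, divided by $\theta t$. Let $w^*(t)\asymp w(t)$ be the mass of the envelope in Lemma 2, with $w^*=w$ if $c=0$. Then $f^*w^*\le C_0H$ for an absolute constant $C_0$. Accept $t$ if three conditionally independent trials all succeed:

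1. a coin with success probability $f^*(t)w^*(t)/(C_0H(t))$;
2. one rejection trial for the integrand of (12), which succeeds with probability $f(t)/f^*(t)$;
3. if $c>0$, one rejection trial for the integrand of (9), which succeeds with probability $w(t)/w^*(t)$.

Only elementary functions are evaluated, and $t$ is accepted with probability $f(t)w(t)/(C_0H(t))$. The output therefore has exactly the law of $T$. The overall acceptance rate is $\int fw/(C_0\int H)\gtrsim1$. Finally, $\log R\lesssim\log(2+\nu)$. □

### 3.3. A lower bound for gamma tilted α-stable distributions

We conclude by showing that the set-up bound in Proposition 3 cannot be replaced by a constant, even for $\gamma=0$ and integer degree. The result applies to every exact method in the model, whether or not it uses rejection.

**Proposition 4.** *Let $\alpha=k/p\in(0,1)$, where $k$ is an integer and $p\ge5$ is prime. Suppose that a program in the model of Section 3 returns a variate distributed as $S_{\alpha,\beta,n,0}$ for every input $\beta>0$ and $n\in\mathbb N$. Then its expected number of operations, set-up included, is unbounded in $(\beta,n)$.*

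The idea is that a generator of bounded cost would, in the limit, solve an algebraic equation that has no elementary solution. We use three published results. Here $\mathbb R_{\rm an,exp}$ is the ordered real field with the exponential and all restricted analytic functions.

**(A)** $\mathbb R_{\rm an,exp}$ is o-minimal. In particular, every definable function on $(0,\infty)$ has a limit in $[-\infty,\infty]$ at $+\infty$. See van den Dries et al. [6].

**(B)** The field $\mathbb T$ of logarithmic-exponential series is an elementary extension of $\mathbb R_{\rm an,exp}$; see [7, 8]. Its elements are Hahn series with real coefficients over an ordered group of monomials. Each splits as $y=y_++y_0+y_-$, into a purely infinite part, a real constant and an infinitesimal part. The element $\exp y_+$ is a monomial, and analytic functions act on $y_0+y_-$ through their Taylor series. There is a positive infinite monomial $\mathbf x$ whose iterated logarithms are all monomials. The use of $\mathbb T$ to prove that functions cannot be expressed in a given form goes back to [7].

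**(C)** A function built from constants and the variable by arithmetic operations, exp, log, and trigonometric functions and their inverses has a solvable monodromy group. See Khovanskii [13].

*Proof. Step 1: concentration.* Fix $a>0$ and take $\beta=(an/\alpha)^{1/\alpha}$, so that $\mu=an$. Let $T=\beta S_{\alpha,\beta,n,0}$. By (11) and Lemma 1, the density of $\log(T/n)$ at $y$ is proportional to

$$\exp\{n\Psi(y)+O(1+\log n+|y|)\},\qquad\Psi(y)=y-e^y-\theta a^{1/\kappa}e^{-y/\theta}.$$

The implied constant depends only on α and $a$. The function Ψ is strictly concave and tends to $-\infty$ superlinearly at both ends. Hence $\log(T/n)$ converges in probability to its maximizer. Solving $\Psi'=0$ gives $T/n\to\xi(a)$ in probability, where $\xi(a)$ is the unique root in $(1,\infty)$ of

$$\xi^k(\xi-1)^{p-k}=a^p.\tag{16}$$

The function ξ is real analytic on $(0,\infty)$.

*Step 2: fixing the uniform draws.* Suppose that the expected cost is always at most $K/2$, with $K$ an integer. The program then halts within $K$ steps with probability at least $1/2$. During these steps a table has at most $K$ entries, so look-ups can be replaced by comparisons. The first $K$ steps thus form a finite decision tree, which makes sense for real $n>0$.

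For uniform draws $\mathbf u\in(0,1)^K$, let $F(a,n,\mathbf u)$ be $\beta/n$ times the output of this tree, and put $F=0$ if there is no output. The function $F$ is Borel and definable in $\mathbb R_{\rm an,exp}$. By (A), the limit $L(a,\mathbf u)=\lim_{n\to\infty}F(a,n,\mathbf u)$ exists.

By Step 1, for each $\varepsilon>0$ the set of $\mathbf u$ with $|F(a,n,\mathbf u)-\xi(a)|<\varepsilon$ has measure at least $1/2-o(1)$ as $n\to\infty$ through the integers. Apply the reverse Fatou lemma and let $\varepsilon\downarrow0$. This shows that $L(a,\mathbf u)=\xi(a)$ on a set of measure at least $1/2$. By Fubini's theorem, we can fix one $\mathbf u$ such that

$$L(a,\mathbf u)=\xi(a)\quad\text{for uncountably many }a.\tag{17}$$

*Step 3: the limit is an elementary expression.* Let $\mathbb K$ be the smallest subfield of $\mathbb R$ that contains $a$, the coordinates of $\mathbf u$ and the constants of the program, and is closed under exp, sin, cos, arctan and logarithms of positive numbers. We claim that $L(a,\mathbf u)\in\mathbb K$ whenever it is finite.

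Put $\mathbb T_0=\mathbb T$. Let $\mathbb T_{j+1}$ consist of the series in $\mathbb T$ whose coefficients lie in $\mathbb K$ and whose monomials have logarithms in $\mathbb T_j$. If $\mathbb T_j$ is a field, these monomials form a group, and $\mathbb T_{j+1}$ is the intersection of $\mathbb T$ with a Hahn field over $\mathbb K$. By induction, every $\mathbb T_j$ is a field containing $\mathbb K$, $\mathbf x$ and all iterated logarithms of $\mathbf x$.

Let $\mathbb T_\infty=\bigcap_j\mathbb T_j$. A series belongs to this field exactly when its coefficients lie in $\mathbb K$ and the logarithms of its monomials lie in $\mathbb T_\infty$. The field is closed under taking the parts $y_+,y_0,y_-$, and under substituting infinitesimals into convergent power series over $\mathbb K$.

It is therefore closed under exp, since $e^y=e^{y_+}e^{y_0}e^{y_-}$ and $e^{y_+}$ is a monomial with logarithm $y_+$. It is closed under log, since a positive element with leading term $b\mathfrak m$ can be written $b\mathfrak m(1+\epsilon)$, and then has logarithm $\log b+\log\mathfrak m+\log(1+\epsilon)$. Taylor expansion gives closure under sin, cos and arctan at finite arguments. At infinite arguments, use $\arctan y=\pm\pi/2-\arctan(1/y)$.

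Running the decision tree in $\mathbb T$ with $n=\mathbf x$ thus gives $F(a,\mathbf x,\mathbf u)\in\mathbb T_\infty$. For each real $\varepsilon>0$ there is a real $n_0$ with $|F(a,n,\mathbf u)-L(a,\mathbf u)|<\varepsilon$ for all $n>n_0$. By (B), this also holds at $n=\mathbf x$. So $L(a,\mathbf u)$ is the constant coefficient of $F(a,\mathbf x,\mathbf u)$, which proves the claim.

*Step 4: the contradiction.* Every element of $\mathbb K$ is the value at $a$ of an elementary expression in $a$, $\mathbf u$ and the constants of the program. There are countably many such expressions, and each is real analytic in $a$ on its open domain. By (17), one of them equals ξ at uncountably many points, and hence on an interval. By (16), $b\mapsto\xi(b^{1/p})$ is then an elementary branch of the inverse of the polynomial $\Pi(x)=x^k(x-1)^{p-k}$.

The monodromy of this inverse around infinity is a $p$-cycle. Also,

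$$\Pi'(x)=x^{k-1}(x-1)^{p-k-1}(px-k),$$

so $k/p$ is a simple critical point and the only one with nonzero critical value. The monodromy around that value is a transposition. Since $p$ is prime, these two permutations generate the symmetric group on $p$ letters. This group is not solvable for $p\ge5$, which contradicts (C). □

Thus, in this model, the best possible expected total cost over all α, β and γ is unbounded in ν and at most of order $\log(2+\nu)$. We have not determined its exact rate of growth. Proposition 4 makes no assertion about models that offer an unrestricted integer part or exact root finding at unit cost.
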